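\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ptime}{\mathsf P}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Sset}{\mathbb S}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dbn}[2]{[\![#1,#2]\!]}

\title{On the Optimal Hardness Gap for Masked-LABS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Masked-LABS, a mask $M$ selects the pair products that enter each aperiodic autocorrelation of a binary sequence. A random sequence has expected energy $|M|$. Cruz-Santos proved that zero-energy feasibility is in $\Ptime$ with at most three terms per lag and is NP-complete with four, even for contiguous supports. We ask how large an energy gap this hardness can carry. For every $\varepsilon\in(0,1)$, we prove that it is NP-hard to distinguish minimum energy zero from minimum energy at least $(1-\varepsilon)|M|$, even when every active lag has exactly four terms. The gap is optimal, and so is the number four unless $\Ptime=\NP$. Contiguous supports behave differently. For windows of length at most a constant $D\ge2$, minimum energy zero can be distinguished from minimum energy at least $(1-c_1/(D\ln D))|M|$ in polynomial time. Using the recent perfect-completeness theorem for 4-to-1 games, we show that the same task with $(1-c_2\ln D/D)|M|$ is NP-hard for all large $D$. Here $c_1,c_2>0$ are absolute constants.

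\medskip\noindent\textbf{Keywords} Low autocorrelation binary sequences $\cdot$ Hardness of approximation $\cdot$ Perfect completeness $\cdot$ Semidefinite programming
\end{abstract}

\section{Introduction}\label{sec:intro}

The energy of a sequence $s\in\{-1,+1\}^N$ in the Low Autocorrelation Binary Sequences (LABS) problem is $\sum_{k\ge1}(\sum_i s_is_{i+k})^2$ \cite{Bernasconi}. Cruz-Santos \cite{CS} introduced Masked-LABS, in which an input mask $M$ lists the products kept in each inner sum, or \emph{row}. He showed that zero-energy feasibility passes from $\Ptime$ to NP-complete when the permitted row size passes from three to four. The same happens when every row must be a contiguous window.

These theorems separate energy zero from positive energy. A designer of sequences needs to know more, namely how much energy an efficient method may be forced to leave. There is an evident limit on any answer. A uniformly random sequence has expected energy $|M|$, so no reduction can produce masks of minimum energy above $|M|$. This leads to the two questions studied here. Can the hardness of Masked-LABS be extended from zero all the way to the energy of a random sequence? And is contiguity still irrelevant when the size of the gap is taken into account? We answer yes to the first question and no to the second.

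\subsection{Related work}\label{sec:related}

The closest work is \cite{CS}, and we know of no earlier gap theorem for Masked-LABS. Its reductions for masks and for windows start from 2-2 Set Splitting, for which gap versions are known \cite{Guruswami,SZ}. They place each constraint on its own lag and join the constraints by copy rows. The copy rows contain $8/9$ of all terms in the masked reduction and $6/7$ in the window reduction. Satisfying them from a random source assignment shows that the resulting masks always have minimum energy at most $|M|/9$ and $|M|/7$, respectively. An optimal gap therefore requires a different treatment of the lag geometry. For linear rather than quadratic rows, Charikar, Newman, and Nikolov \cite{CNN} obtain a discrepancy gap that is optimal up to a constant factor.

A second line of work concerns constraint problems in which the random assignment cannot be improved upon. H{\aa}stad \cite{Hastad01} proves this for satisfiable instances of splitting four-element sets. Our four-term rows use a query distribution of the same form as his, analyzed with Khot's smooth Label Cover \cite{Khot,GRSW}. His test cannot be written directly as a mask, because the products in a row must have a common lag and each lag can be used only once. For the first restriction we introduce carrier sequences. Their analysis uses a large-spectrum argument of the kind familiar from Fourier transference \cite{Green}. For the second we combine a Sidon set with pseudorandom replication, a standard way of removing weights \cite{CST}.

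Our results on windows draw on work on cuts and colorings. The algorithm uses the truncated Gaussian rounding of Charikar and Wirth \cite{CW}. The reduction follows the coloring test of Dinur, Mossel, and Regev \cite{DMR}, in the form used by Guruswami and Sinop \cite{GS} for Maximum $k$-Colorable Subgraph. Their soundness analysis concerns $k$ colors, whereas a window of length $D$ can hold any of $2^D$ sign vectors. We control all of these through a matrix inequality derived by the method of Tropp \cite{Tropp}. The source problem is 4-to-1 games with perfect completeness, shown to be NP-hard in a recent preprint of Fei, Minzer, and Wang \cite{FMW}. The 2-to-1 theorem of \cite{OpenAI} would serve equally well.

\subsection{Contributions and organization}

Let $\Gap(c)$ be the problem of distinguishing masks of minimum energy zero from masks of minimum energy at least $c|M|$. Our main result, Theorem~\ref{thm:four}, is that $\Gap(c)$ is NP-hard for every $c\in(0,1)$, even when each nonempty row consists of four disjoint pairs. Thus, unless $\Ptime=\NP$, the promise of a zero-energy sequence does not let a polynomial-time algorithm improve on a random sequence by any constant factor. For zero-energy masks with four-term rows, we also find the largest fraction of rows that can be made to vanish in polynomial time. It is $3/4$, unless $\Ptime=\NP$.

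The main result does not extend to windows of bounded length, again unless $\Ptime=\NP$. For each fixed $D\ge2$, Theorem~\ref{thm:algorithm} saves a fraction $\Omega(1/(D\ln D))$ of the random energy on zero-energy masks with windows of length at most $D$. Theorem~\ref{thm:window} shows that this is optimal up to a factor $O(\ln^2D)$. It is the only result here that depends on the recent preprints \cite{FMW,OpenAI}. Table~\ref{tab:results} collects the bounds.

\begin{table}[t]
\caption{Complexity of $\Gap(c)$ for a constant $c\in(0,1)$. The length $D\ge2$ is fixed.}
\label{tab:results}
\centering\small
\begin{tabular}{@{}llll@{}}
\hline
Nonempty rows & Range of $c$ & Result & Reference\\
\hline
At most $3$ terms & every $c$ & In $\Ptime$ & \cite{CS}\\
Exactly $4$ terms & every $c$ & NP-hard & Theorem~\ref{thm:four}\\
Windows of length at most $D$ & $c>1-1/(2048D\ln(64D))$ & In $\Ptime$ & Theorem~\ref{thm:algorithm}\\
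Windows of length at most $D$ & $c\le1-36000\ln D/D$ & NP-hard & Theorem~\ref{thm:window}\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} gives the definitions, the two source problems, and an embedding common to both reductions. Section~\ref{sec:four} deals with four-term rows and Section~\ref{sec:windows} with windows. Section~\ref{sec:conclusions} concludes. Two technical proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Write $\Sset:=\{-1,+1\}$ and $\dbn ij:=\{i,i+1,\ldots,j\}$. Vectors in $\Sset^R$ are multiplied coordinatewise, and $x_S:=\prod_{j\in S}x_j$ for $S\subseteq\dbn1R$. For real symmetric matrices, $\langle A,B\rangle:=\tr(AB)$, $\|A\|$ is the Frobenius norm, $\|A\|_{\rm op}$ is the operator norm, and $\preceq$ is the semidefinite order.

A \emph{mask} of length $N$ is a nonempty set $M$ of pairs $(k,i)$ of positive integers with $i+k\le N$. Its row at lag $k$ is $I_k^M:=\{i:(k,i)\in M\}$, and the lag is \emph{active} if this row is nonempty. For $s\in\Sset^N$, put
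\[
C_k^M(s):=\sum_{i\in I_k^M}s_is_{i+k},\qquad
E_M(s):=\sum_kC_k^M(s)^2,\qquad
\opt(M):=\min_s\frac{E_M(s)}{|M|}.
\]
A row is a \emph{matching} if its pairs $\{i,i+k\}$ are disjoint, and a \emph{window} if $I_k^M$ is an interval. The mask has \emph{span} at most $D$ if each row is contained in a set of $D$ consecutive integers. This holds, in particular, if the rows are windows of length at most $D$.

Expanding the squares gives
\begin{equation}\label{eq:expand}
E_M(s)=|M|+2\sum_k\ \sum_{\substack{i,j\in I_k^M\\ i<j}}s_is_js_{i+k}s_{j+k}.
\end{equation}
Each monomial contains $s_i$ exactly once, so the mean of $E_M$ is $|M|$ and $\opt(M)\le1$. The inequality is strict if some row has two or more terms, since the all-ones sequence then has energy above the mean.

\subsection{Encoding and gap problems}

As in \cite{CS}, $N$ is given in unary and $M$ as an explicit list. The promise problem $\Gap(c)$ has YES-instances $\opt(M)=0$ and NO-instances $\opt(M)\ge c$. NP-hardness always refers to deterministic polynomial-time many-one reductions. We use two known results.

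\begin{theorem}[Smooth Label Cover {\cite{Khot,GRSW}; see \cite[Theorem~2.1]{BRS}}]\label{thm:smooth}
For all $\zeta,\gamma>0$ there are $R,R'$ for which the following problem is NP-hard. The input is a regular graph on a vertex set $V$, with a map $\pi_{e,v}:\dbn1R\to\dbn1{R'}$ for each edge $e$ and endpoint $v$. For each $v$ and all $j\ne j'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(j)=\pi_{e,v}(j')$. A labeling $\lambda:V\to\dbn1R$ satisfies $e=\{v,w\}$ if $\pi_{e,v}(\lambda(v))=\pi_{e,w}(\lambda(w))$. The task is to decide whether some labeling satisfies all edges or every labeling satisfies at most a $\zeta$ fraction.
\end{theorem}

\begin{theorem}[4-to-1 games {\cite{FMW}; see also \cite[Theorem~1.1]{OpenAI}}]\label{thm:games}
For every $\zeta>0$ there are $R,R'$ for which the following problem is NP-hard. The input is a bipartite multigraph on $U\cup V$ with a rational probability distribution on its edges. Each edge $e=(u,v)$ carries a map $\pi_e:\dbn1R\to\dbn1{R'}$ whose fibers have size at most four. A labeling $\lambda$ of $V$ by $\dbn1R$ and of $U$ by $\dbn1{R'}$ satisfies $e$ if $\pi_e(\lambda(v))=\lambda(u)$. The task is to decide whether some labeling satisfies all edges or every labeling satisfies a random edge with probability at most $\zeta$.
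\end{theorem}

\subsection{Block systems}

Both reductions first produce an object in which many correlations may use the same shift.

\begin{definition}[Block system]
An \emph{$(L,\rho)$-block system} is a finite set of blocks with an explicitly listed rational probability distribution on \emph{tests} $(v,w,k,I)$. Here $v,w$ are blocks, $k\ge0$, and $I\subseteq\dbn0{L-1-k}$ has $\rho$ elements. A \emph{word} is a map $\dbn0{L-1}\to\Sset$. When $v$ and $w$ hold the words $f$ and $g$, the test has cost
\[
\frac1\rho\Bigl(\sum_{i\in I}f(i)g(i+k)\Bigr)^2\in[0,\rho].
\]
The system is \emph{satisfiable} if each block can be given a word so that all tests have cost zero. A \emph{mixed assignment} gives each block a distribution on words. Its cost is the expected cost of a random test, with $f$ and $g$ drawn independently from the distributions at $v$ and $w$, even if $v=w$.
\end{definition}

\begin{lemma}[Gap-preserving embedding]\label{lem:embed}
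Fix $L$, $\rho$, and $\eta\in(0,1)$. An $(L,\rho)$-block system can be converted in polynomial time into a mask $M$ such that:
\begin{enumerate}
\item every nonempty row is a matching and is a translate of the set $I$ of some test;
\item if the system is satisfiable, then $\opt(M)=0$; and
\item if every mixed assignment has cost at least $c$, then $\opt(M)\ge c-\eta$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:embed} contains the proof. The construction uses no copy rows.

\section{Four-term rows}\label{sec:four}

For four signs, the sum $xy+x'y+xy'+x'y'=(x+x')(y+y')$ vanishes exactly when $x\ne x'$ or $y\ne y'$. We would like to use this sum as a row. Its products form a cycle, however, and pairs of a common lag never do. Each logical sign must therefore be stored at several positions. We spend no rows on making these positions agree. Instead, we arrange them so that an arbitrary word can still be decoded.

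\subsection{Carrier sequences}

A \emph{carrier} is a map $a:\dbn0{3P-1}\to\Sset^R$. Position $i$ of a block with label $j$ is intended to hold $a(i)_j$. Write $a_S(i):=a(i)_S$. For $k\in\dbn P{2P-1}$, vectors $x,y\in\Sset^R$, words $f,g$ of length $3P$, and $S,T\subseteq\dbn1R$, define
\begin{align*}
J_k(x,y)&:=\{i\in\dbn0{P-1}:a(i)=x,\ a(i+k)=y\},\\
A_k^{f,g}(S,T)&:=\frac1P\sum_{i=0}^{P-1}f(i)a_S(i)\,g(i+k)a_T(i+k).
\end{align*}

\begin{lemma}[Carrier]\label{lem:carrier}
For all $R\ge1$ and $\delta>0$ there are $P$ and a carrier $a$ with the following properties.
\begin{enumerate}
\item Every set $J_k(x,y)$ has at least $1/\delta$ elements, and $\bigl|4^R|J_k(x,y)|/P-1\bigr|\le\delta$.
\item Each word $f$ determines a probability distribution $\mu_f$ on subsets of $\dbn1R$ such that, for all $f,g,S,T$ and uniform $k\in\dbn P{2P-1}$,
\begin{equation}\label{eq:carrier}
\Ex_k\,A_k^{f,g}(S,T)^2\le972\,\mu_f(S)\mu_g(T).
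\end{equation}
\end{enumerate}
\end{lemma}

The point of Eq.~\eqref{eq:carrier} is that its constant does not depend on $R$.

\begin{proof}
Put $n:=3P$ and identify the positions with $\mathbb Z/n\mathbb Z$ under the uniform probability measure. Let $\chi_\xi$ be its characters and let $\widehat F(\xi):=\Ex_iF(i)\overline{\chi_\xi(i)}$.

\emph{Choice of the carrier.} Choose the values $a(i)$ independently and uniformly. Since $k\ge P$, each $|J_k(x,y)|$ is binomial with parameters $P$ and $4^{-R}$. For $S\ne\varnothing$, the values $a_S(i)$ are independent uniform signs. Consider the conditions in part~1 together with
\begin{equation}\label{eq:flat}
|\widehat{a_S}(\xi)|\le8^{-R}\qquad\text{for all }S\ne\varnothing\text{ and all }\xi.
\end{equation}
For fixed $R$ and $\delta$ there are $O(P)$ conditions, and by Hoeffding's inequality each fails with probability $\exp(-\Omega(P))$. Fix a large $P$ and a carrier satisfying all of them.

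\emph{A summability bound.} Put $\Phi(F):=(\sum_\xi|\widehat F(\xi)|^4)^{1/2}$. We claim that every $F$ with values in $[-1,1]$ satisfies
\begin{equation}\label{eq:summable}
\sum_{S\subseteq\dbn1R}\Phi(Fa_S)\le3.
\end{equation}
Let $c_{S,\xi}:=\widehat{Fa_S}(\xi)$, which is the inner product of $F$ with the unit vector $a_S\chi_\xi$. Call $(S,\xi)$ \emph{large} if $|c_{S,\xi}|>2^{-R}$. Parseval's identity gives $\sum_\xi|c_{S,\xi}|^2\le1$ for each $S$, so there are at most $8^R$ large pairs. Two distinct vectors $a_S\chi_\xi$ and $a_T\chi_{\xi'}$ are orthogonal if $S=T$. Otherwise their inner product has modulus at most $8^{-R}$, by Eq.~\eqref{eq:flat}. The Gram matrix of the vectors indexed by large pairs therefore has operator norm at most two, and
\[
\sum_{(S,\xi)\text{ large}}|c_{S,\xi}|^2\le2\,\Ex F^2\le2.
\]
For each $S$, separating the large coefficients from the others gives
\[
\Phi(Fa_S)\le\sum_{\xi:\,(S,\xi)\text{ large}}|c_{S,\xi}|^2+2^{-R}.
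\]
Summing over $S$ proves Eq.~\eqref{eq:summable}.

\emph{The distributions.} Let $f^\circ$ equal $f$ on $\dbn0{P-1}$ and zero elsewhere. Take $\mu_f(S)$ proportional to $\Phi(f^\circ a_S)+\Phi(fa_S)$. The normalizing sum is positive and at most six, so each of the two summands is at most $6\mu_f(S)$. With $F:=f^\circ a_S$ and $G:=ga_T$, we have $A_k^{f,g}(S,T)=3\,\Ex_iF(i)G(i+k)$. The permitted shifts form one third of $\mathbb Z/n\mathbb Z$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\Ex_kA_k^{f,g}(S,T)^2\le27\sum_\xi|\widehat F(\xi)|^2|\widehat G(\xi)|^2
\le27\,\Phi(F)\Phi(G)\le972\,\mu_f(S)\mu_g(T).\qedhere
\]
\end{proof}

\subsection{Cardinality-four gap}

\begin{theorem}[Optimal gap at cardinality four]\label{thm:four}
For every $\varepsilon\in(0,1)$, the problem $\Gap(1-\varepsilon)$ is NP-hard, even when every nonempty row is a matching with exactly four terms.
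\end{theorem}

\begin{proof}
Fix a rational $\delta\in(0,\varepsilon/24000]$ and an integer $t$ with $(1-\delta)^t\le\delta$. Put $\theta:=1-2\delta$. We reduce from the problem of Theorem~\ref{thm:smooth} with $\zeta:=\delta/t$ and $\gamma:=\delta/t^2$. Let $P$ and $a$ be given by Lemma~\ref{lem:carrier} for $R$ and $\delta$.

\emph{Construction.} We define a $(3P,4)$-block system with one block for each vertex. A test is sampled in four steps.
\begin{enumerate}
\item Choose a uniform edge $e$ and a uniform ordering $(v,w)$ of its endpoints. Put $\pi:=\pi_{e,v}$ and $\pi':=\pi_{e,w}$.
\item Choose $h\in\{0,1\}^{R'}$ uniformly. Given $h$, choose all coordinates of $\sigma,\tau\in\Sset^R$ independently. Set $\sigma_j=-1$ if $h_{\pi(j)}=0$, and set $\tau_j=-1$ if $h_{\pi'(j)}=1$. Every other coordinate is a random sign of mean $\theta$.
\item Choose $x,y\in\Sset^R$ and $k\in\dbn P{2P-1}$ independently and uniformly.
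\item Choose $(i_1,i_2,i_3,i_4)$ uniformly among the tuples with distinct entries in
\[
J_k(x,y)\times J_k(x\sigma,y)\times J_k(x,y\tau)\times J_k(x\sigma,y\tau).
\]
The test is $(v,w,k,\{i_1,i_2,i_3,i_4\})$.
\end{enumerate}
The mask is obtained from Lemma~\ref{lem:embed} with $\eta=\varepsilon/2$. Its rows have the required form.

\emph{Completeness.} Let $\lambda$ satisfy all edges, and give block $v$ the word $i\mapsto a(i)_{\lambda(v)}$. Consider a test, and put $j:=\lambda(v)$ and $j':=\lambda(w)$. Its four products sum to
\[
x_jy_{j'}(1+\sigma_j)(1+\tau_{j'}).
\]
Since $\pi(j)=\pi'(j')$, step~2 sets at least one of $\sigma_j,\tau_{j'}$ to $-1$. The system is therefore satisfiable, and $\opt(M)=0$.

\emph{Soundness.} Suppose that every labeling satisfies at most a $\zeta$ fraction of the edges. We first compute the expected cost for a fixed ordered edge and fixed words $f,g$. Define
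\[
K_k(x,y):=\frac{4^R}P\sum_{i\in J_k(x,y)}f(i)g(i+k).
\]
Its Walsh coefficient $\Ex_{x,y}K_k(x,y)x_Sy_T$ is exactly $A_k^{f,g}(S,T)$. Hence, for all $\sigma,\tau$,
\begin{equation}\label{eq:walsh}
\Ex_{x,y}K_k(x,y)K_k(x\sigma,y\tau)=\sum_{S,T}A_k^{f,g}(S,T)^2\sigma_S\tau_T.
\end{equation}

If the positions in step~4 are drawn independently, two of them coincide with probability at most $6\delta$. Drawing them independently thus changes the expected cost by at most $24\delta$. For independent positions and fixed choices in steps~1--3, the expected cost is $1+\frac14\sum_{r\ne r'}b_rb_{r'}$, where $b_r$ is the mean of $f(i)g(i+k)$ over the $r$th set. By part~1 of Lemma~\ref{lem:carrier}, $b_r$ is within $\delta$ of the corresponding value of $K_k$. Substituting these values changes each of the twelve products by at most $3\delta$, and the cost by at most $9\delta$.

Among the twelve ordered pairs of arguments of $K_k$, four differ by $(\sigma,1)$, four by $(1,\tau)$, and four by $(\sigma,\tau)$. By Eq.~\eqref{eq:walsh}, the expected cost is therefore at least
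\begin{equation}\label{eq:cost}
1-33\delta+\sum_{S,T}\Gamma(S,T)\,\Ex_kA_k^{f,g}(S,T)^2,
\end{equation}
where
\[
\Lambda(S,T):=\Ex\,\sigma_S\tau_T,\qquad
\Gamma(S,T):=\Lambda(S,\varnothing)+\Lambda(\varnothing,T)+\Lambda(S,T)\ge-3.
\]

Now fix a mixed assignment. Choose a random ordered edge $(v,w)$, draw $f$ and $g$ from its two blocks, and then draw $S\sim\mu_f$ and $T\sim\mu_g$ independently. By Eqs.~\eqref{eq:carrier} and~\eqref{eq:cost}, the mixed assignment has cost at least
\begin{equation}\label{eq:negative}
1-33\delta-972\,\Ex\max\{0,-\Gamma(S,T)\}.
\end{equation}
Given the edge, $S$ and $T$ are independent, and their distributions depend only on $v$ and on $w$, respectively. We exclude two events.

The first is that $|\pi(S)|<\min\{|S|,t\}$ or $|\pi'(T)|<\min\{|T|,t\}$. Given $v$ and $S$, the edge is uniform among those at $v$. Apply the smoothness condition to the pairs in a fixed subset of $S$ of size $\min\{|S|,t\}$, and argue likewise for $T$. This bounds the probability of the event by $2t^2\gamma=2\delta$.

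The second is that $0<|S|,|T|<t$ and $\pi(S)=\pi'(T)$. Label each vertex independently by drawing a word, then a set as above, and then a uniform element of that set. Use any label if the set is empty. On the second event, the edge is satisfied with probability at least $1/t$. The event therefore has probability at most $t\zeta=\delta$.

Assume that neither event occurs. Let $m_\ell:=|S\cap\pi^{-1}(\ell)|$ and $n_\ell:=|T\cap\pi'^{-1}(\ell)|$. Step~2 gives
\[
\Lambda(S,T)=\prod_{\ell=1}^{R'}\frac{(-1)^{m_\ell}\theta^{n_\ell}+\theta^{m_\ell}(-1)^{n_\ell}}2.
\]
A factor equals one if $m_\ell=n_\ell=0$, and otherwise has modulus at most $(1+\theta)/2=1-\delta$. If $|S|\ge t$ or $|T|\ge t$, at least $t$ factors are of the latter kind, so $|\Lambda(S,T)|\le\delta$. If both sets are empty, $\Lambda(S,T)=1$. In the remaining case the projections are injective on $S$ and $T$, and $\pi(S)\ne\pi'(T)$. Some $\ell$ then has $m_\ell+n_\ell=1$, and its factor is $(\theta-1)/2=-\delta$. Thus $\Lambda(S,T)\ge-\delta$ in every case. The same cases apply to $(S,\varnothing)$ and $(\varnothing,T)$, so $\Gamma(S,T)\ge-3\delta$.

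The expectation in Eq.~\eqref{eq:negative} is consequently at most $3\delta+3\cdot3\delta=12\delta$. Every mixed assignment has cost at least $1-11697\delta\ge1-\varepsilon/2$, and Lemma~\ref{lem:embed} gives $\opt(M)\ge1-\varepsilon$.

\emph{Polynomial size.} The numbers $R,R',P$ and the carrier depend only on $\varepsilon$. Each edge yields a bounded number of tests with explicit rational probabilities. The block system, and hence the mask, is computed in deterministic polynomial time.
\end{proof}

The theorem also holds for Pair-Set-LABS \cite{CS}, which allows arbitrary groups of pairs as rows.

\subsection{Vanishing rows}

The same gap settles the problem of making as many correlations vanish as possible. The algorithm below uses H{\aa}stad's idea of first extracting implied affine equations \cite{Hastad13}.

\begin{corollary}[Three-quarters threshold]\label{cor:rows}
Consider masks with $\opt(M)=0$ whose nonempty rows have exactly four terms. A sequence for which at least $3/4$ of these rows vanish can be found in polynomial time. No larger constant can be guaranteed unless $\Ptime=\NP$.
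\end{corollary}

\begin{proof}
Write $s_i=(-1)^{x_i}$ with $x\in\mathbb F_2^N$. A row vanishes exactly when its four terms have product $+1$ and are not all equal. The product conditions define an affine space $H$ containing all zero-energy points. Within $H$, the set on which a given row fails is empty or a proper affine subspace. Whenever such a set is half of $H$, replace $H$ by the other half, which is affine and retains all zero-energy points. After at most $N$ steps, each row fails on at most a quarter of $H$. The method of conditional expectations, with probabilities computed by Gaussian elimination, finds the required point.

In a NO-instance of Theorem~\ref{thm:four}, the squared correlations of the nonempty rows have mean at least $4(1-\varepsilon)$, and each is at most $16$. At most a fraction $3/4+\varepsilon/4$ of them can vanish. For small $\varepsilon$, a better algorithm would thus decide $\Gap(1-\varepsilon)$ on these masks.
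\end{proof}

\section{Contiguous supports}\label{sec:windows}

The span of the masks in Theorem~\ref{thm:four} grows as $\varepsilon$ decreases. We show first that it must do so unless $\Ptime=\NP$, and then that long windows recover almost the whole gap.

\subsection{Bounded span}

\begin{theorem}[Improving on a random sequence]\label{thm:algorithm}
Fix $D\ge2$ and put $\alpha_D:=1/(2048D\ln(64D))$. Given a mask of span at most $D$ with $\opt(M)\le1/2$, a randomized polynomial-time algorithm finds a sequence of expected energy at most $(1-\alpha_D)|M|$. For every $c>1-\alpha_D$, the problem $\Gap(c)$ on masks of span at most $D$ is decidable in deterministic polynomial time.
\end{theorem}

\begin{proof}
Put $m:=|M|$ and $T:=2\sqrt{\ln(64D)}$. If $m<1024D^4T^2$, only a bounded number of spins occur in the mask, and exhaustive search finds the optimum. Assume otherwise.

\emph{Relaxation.} The rows of lag below $2D$ have at most $2D^2$ terms and contribute at most $2D^3$ to any energy. The other rows, which we call \emph{distant}, have $m'\ge3m/4$ terms. For $d\in\dbn1{D-1}$ and $z\in\Sset^{N-d}$, define
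\[
Q_d(z):=\sum_{k\ge2D}\ \sum_{i:\ i,\,i+d\in I_k^M}z_iz_{i+k}.
\]
This sum has at most $m$ terms. As in Eq.~\eqref{eq:expand}, the distant rows have energy $m'+2\sum_dQ_d(z^{(d)})$, where $z^{(d)}_i:=s_is_{i+d}$. If $\opt(M)\le1/2$, some $Q_d$ therefore has minimum at most $-m/(8D)$. By approximately solving the semidefinite relaxation of each $Q_d$, we find $d$ and unit vectors $w_i$ with
\begin{equation}\label{eq:sdp}
\sum_{k\ge2D}\ \sum_{i:\ i,\,i+d\in I_k^M}\langle w_i,w_{i+k}\rangle\le-\frac m{16D}.
\end{equation}

\emph{Rounding.} Following \cite{CW}, let $G_i$ be the inner product of $w_i$ with a common standard Gaussian vector, and let $G_i'$ be the point of $[-T,T]$ nearest to $G_i$. Given these values, choose the signs $z_i$ independently with means $G_i'/T$. The Gaussian density satisfies $\varphi(T+u)\le e^{-T^2/2}\varphi(u)$ for $u\ge0$, so $\Ex(G_i-G_i')^2\le e^{-T^2/2}$. By the Cauchy--Schwarz inequality,
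\[
|\Ex\,G_i'G_j'-\langle w_i,w_j\rangle|\le2e^{-T^2/4}=\frac1{32D}.
\]
Hence $\Ex\,Q_d(z)\le-m/(32DT^2)$.

\emph{Recovering spins.} We must realize part of this gain while cancelling the terms with other differences. Mark each position by an independent fair bit. \emph{Link} $i$ to $i+d$ if their marks are $1$ and $0$, respectively. Linked pairs are disjoint. Set $s_{i+d}:=z_is_i$ on each linked pair, and choose all other spins independently and uniformly.

Given $z$ and the marks, a product of distinct spins has mean zero unless its positions form a union of linked pairs. Consider a monomial $s_is_js_{i+k}s_{j+k}$ with $i<j$ from a distant row. Since $i+k-j>D>d$, its four positions are distinct, and no link joins $\{i,j\}$ to $\{i+k,j+k\}$. Its mean is thus zero unless $j=i+d$ and both pairs are linked. For $j=i+d$, this has probability $1/16$, and the monomial then equals $z_iz_{i+k}$. Consequently,
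\[
\Ex\,E_M(s)\le2D^3+m'+\tfrac18\Ex\,Q_d(z)
\le m+2D^3-\frac m{256DT^2}\le m-\frac m{512DT^2}=(1-\alpha_D)m.
\]

\emph{Decision.} Accept if the semidefinite computation finds vectors satisfying Eq.~\eqref{eq:sdp}. It does so on every YES-instance. Whenever it does, the rounding argument shows that $\opt(M)\le1-\alpha_D<c$.
\end{proof}

\subsection{Disjoint tuples and matrix-valued functions}

The reduction for windows compares rows of a Hadamard matrix of order $D$. The first lemma, a variant of \cite[Lemma~7]{GS}, selects different row indices with little correlation.

\begin{lemma}[Disjoint coupling]\label{lem:coupling}
Let $D\ge32$ and $\Omega:=\dbn1D^4$. There is a symmetric rational distribution on $\Omega\times\Omega$ with uniform marginals under which the two tuples never share a value. Its Markov operator has norm at most $32/D$ on functions of mean zero.
\end{lemma}

\begin{proof}
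Define a density $\psi$ with respect to the uniform distribution as follows. If $\omega,\omega'$ share a value, put $\psi(\omega,\omega'):=0$. Otherwise, if they contain $p$ and $q$ distinct values, put $\psi(\omega,\omega'):=\binom Dq/\binom{D-p}q$. This expression is symmetric in $p$ and $q$. Conditional on $q$, the value set of a uniform $\omega'$ is a uniform $q$-subset, so $\Ex_{\omega'}\psi(\omega,\omega')=1$. Since $\psi\ge1$ on disjoint tuples,
\[
\Ex_{\omega'}|\psi(\omega,\omega')-1|=2\Pr_{\omega'}[\omega\text{ and }\omega'\text{ share a value}]\le32/D.
\]
By Schur's test, the operator with symmetric kernel $\psi-1$ has norm at most $32/D$.
\end{proof}

The squared correlation of two words $f,g\in\Sset^D$ is $\langle ff^{\mathsf T},gg^{\mathsf T}\rangle$. These matrices have squared norm $D^2$. The next lemma shows that, for a random such matrix with mean close to the identity, only $O(D\ln D)$ of this weight can come from small single-variable effects.

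\begin{lemma}[Matrix level-one inequality]\label{lem:level}
Let $Y$ be a function of finitely many independent, finitely valued random variables $X_\ell$. Suppose that its values are positive semidefinite $D\times D$ matrices of trace $D$. Put $Y_\ell:=\Ex[Y\mid X_\ell]-\Ex Y$, and suppose that $\|Y_\ell\|_{\rm op}\le1$ for every $\ell$ and every value of $X_\ell$. Then, for every $\kappa\ge2$,
\[
\sum_\ell\Ex\|Y_\ell\|^2\le\frac{4D}\kappa\,\|\Ex Y-\Id\|^2+4\kappa D\ln D.
\]
\end{lemma}

Appendix~\ref{app:level} contains the proof. We also use the orthogonal decomposition $Y=\sum_AY_A$ of a function on a product space \cite[Chapter~8]{ODonnell}. The component $Y_A$ depends only on the variables indexed by $A$ and has mean zero in each of them. In particular, $Y_\varnothing=\Ex Y$ and $Y_{\{\ell\}}=Y_\ell$.

\subsection{Single-window gap}

\begin{theorem}[Gap for windows of length $D$]\label{thm:window}
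Let $D\ge2$ be a power of two with $18000\ln D<D$. The problem $\Gap(1-18000\ln D/D)$ is NP-hard, even when every nonempty row is a window of length exactly $D$ and is a matching.
\end{theorem}

For windows of length at most an arbitrary $D$, rounding $D$ down to a power of two gives the last line of Table~\ref{tab:results}.

\begin{proof}
The hypothesis implies $D\ge32$. We reduce from the problem of Theorem~\ref{thm:games} with $\zeta:=D^{-7}$.

\emph{Construction.} For each edge $e$, fix a map $\iota_e:\dbn1R\to\dbn14$ that is injective on every fiber of $\pi_e$. For $X\in\Omega^{R'}$, define $X^e\in\dbn1D^R$ by letting its $j$th entry be entry number $\iota_e(j)$ of $X_{\pi_e(j)}$. If $X$ is uniform, so is $X^e$.

We form a $(D,D)$-block system with blocks $(v,x)$, where $v\in V$ and $x\in\dbn1D^R$. To sample a test, draw an edge $e=(u,v)$ and then, independently given $u$, a second edge $e'=(u,w)$. Draw the pairs $(X_\ell,X'_\ell)$, $\ell\in\dbn1{R'}$, independently from the distribution of Lemma~\ref{lem:coupling}. The test joins $(v,X^e)$ to $(w,(X')^{e'})$, with $k=0$ and $I=\dbn0{D-1}$. Apply Lemma~\ref{lem:embed} with $\eta=1/D$. The resulting rows have the required form.

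\emph{Completeness.} Let $\lambda$ satisfy all edges. Fix a Hadamard matrix of order $D$, and give block $(v,x)$ its row number $x_{\lambda(v)}$. In a test, the two row numbers are entries of $X_{\lambda(u)}$ and $X'_{\lambda(u)}$, respectively. They differ, so the two words are orthogonal. Hence $\opt(M)=0$.

\emph{Soundness.} Suppose that no labeling satisfies a random edge with probability above $\zeta$, and fix a mixed assignment. Let $Z_v(x)$ be the mean of $ff^{\mathsf T}$ under the distribution at block $(v,x)$. For $u\in U$, average over the edges at $u$ to obtain
\[
Y_u(X):=\Ex_{e=(u,v)}Z_v(X^e).
\]
All these matrices are positive semidefinite with trace $D$, and so have norm at most $D$. The cost of the mixed assignment is
\begin{equation}\label{eq:window-cost}
\frac1D\,\Ex_u\Ex_{X,X'}\langle Y_u(X),Y_u(X')\rangle.
\end{equation}

Call $u$ \emph{exceptional} if $\|Y_{u,\{\ell\}}\|_{\rm op}>1$ for some $\ell$ and some value of $X_\ell$. Since $|\Omega|=D^4$, we then have $\Ex\|Y_{u,\{\ell\}}\|^2>D^{-4}$. Let $Z_v=\sum_SZ_{v,S}$ be the orthogonal decomposition on $\dbn1D^R$. The function $Z_{v,S}(X^e)$ depends only on the tuples indexed by $\pi_e(S)$ and has mean zero in each. Therefore
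\[
Y_{u,\{\ell\}}(X)=\Ex_{e=(u,v)}\sum_{S:\,\pi_e(S)=\{\ell\}}Z_{v,S}(X^e).
\]
For an exceptional $u$ and its index $\ell$, convexity and orthogonality give
\begin{equation}\label{eq:influence}
D^{-4}<\Ex_{e=(u,v)}\sum_{S:\,\pi_e(S)=\{\ell\}}\Ex\|Z_{v,S}\|^2.
\end{equation}
Label each exceptional $u$ by such an $\ell$. At each $v$, select $S$ with probability $\Ex\|Z_{v,S}\|^2/D^2$ and take any element of $S$ as the label. These probabilities sum to at most one; all labels left undefined are chosen arbitrarily. By Eq.~\eqref{eq:influence}, a random edge at an exceptional vertex is satisfied with probability at least $D^{-6}$. Thus $u$ is exceptional with probability at most $D^6\zeta=1/D$. Such vertices contribute a nonnegative amount to Eq.~\eqref{eq:window-cost}, because both matrices are positive semidefinite.

Now let $u$ be any other vertex. Write $Y:=Y_u$, $\beta:=32/D$, and $\Delta:=\|\Ex Y-\Id\|$. Since $\tr\Ex Y=D$, we have $\|\Ex Y\|^2=D+\Delta^2$. Expand $Y$ in products of eigenfunctions of the Markov operator of Lemma~\ref{lem:coupling}. The component $Y_A$ involves only eigenvalues of modulus at most $\beta^{|A|}$, so
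\begin{align*}
\Ex\langle Y(X),Y(X')\rangle
&\ge D+\Delta^2-\beta\sum_\ell\Ex\|Y_{\{\ell\}}\|^2-\beta^2D^2\\
&\ge D+\Delta^2-(\Delta^2+16384\ln D)-1024\\
&\ge D-17408\ln D.
\end{align*}
The second inequality is Lemma~\ref{lem:level} with $\kappa=128$. The cost in Eq.~\eqref{eq:window-cost} is therefore at least $1-1/D-17408\ln D/D$. Lemma~\ref{lem:embed} loses a further $1/D$, which leaves $\opt(M)\ge1-18000\ln D/D$.

\emph{Polynomial size.} The numbers $D,R,R'$ are constants. There are $|V|D^R$ blocks and a bounded number of tests for each pair of edges, all with explicit rational probabilities. The reduction runs in deterministic polynomial time.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The threshold between three and four terms per lag is as abrupt as it can be. With three terms, a zero-energy sequence can be found whenever one exists \cite{CS}. With four, it is NP-hard to save any fixed fraction of the energy of a random sequence, even when zero energy is attainable.

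Contiguity leaves the threshold for exact feasibility unchanged, but it limits the gap. For windows of length at most a fixed $D$, an efficient algorithm saves a fraction $\Omega(1/(D\ln D))$ on zero-energy masks. Saving a sufficiently large constant multiple of $\ln D/D$ is NP-hard for large $D$, by our reduction from 4-to-1 games. We have not determined the correct power of the logarithm.

The hard masks constructed here keep only a bounded number of terms on each diagonal. They give no lower bound for standard LABS or for the selected-lag complementary-pair problem of \cite{CS}.

\appendix

\section{Block-system embedding}\label{app:embed}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
\emph{Weights.} Suppose that $n_0$ tests are listed, and put $Q:=\lceil2\rho n_0/\eta\rceil$. Replace a test of probability $q$ by $\lfloor qQ\rfloor$ repetitions. The uniform distribution on the new list is within total variation distance $n_0/Q$ of the original distribution. The cost of any mixed assignment thus changes by at most $\eta/2$. Write the new list as $(v_t,w_t,k_t,I_t)$, $t\in\dbn1m$.

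\emph{Replication.} Let $p$ be the least prime above $\max\{2m,4^{L+1}\rho/\eta\}$. Replace each block $v$ by replicas $(v,x)$, $x\in\mathbb F_p^4$, and define
\[
B(x,y):=x_1y_2-x_2y_1+x_3y_4-x_4y_3.
\]
Apply test $t$ to the replicas $(v_t,x)$ and $(w_t,y)$ whenever $B(x,y)=t$. Each test is applied exactly $(p^4-1)p^3$ times. We have $B(x,x)=0$, $B(y,x)=-B(x,y)$, and $p>2m$. Hence each application joins two different replicas, and an unordered pair of replicas receives at most one application.

\emph{Placement.} Number the replicas from $1$ to $n$, and put $g_\alpha:=\alpha+n\alpha^2$. For $\alpha<\beta$, the difference
\[
g_\beta-g_\alpha=(\beta-\alpha)\bigl(1+n(\alpha+\beta)\bigr)
\]
determines $\beta-\alpha$ through its residue modulo $n$, and then determines $\alpha+\beta$. These differences are therefore distinct.

Place replica $\alpha$ on the positions $2Lg_\alpha+\dbn0{L-1}$, and put $N:=2Lg_n+L$. An application of test $t$ to the ordered pair $(\alpha,\beta)$ adds to the mask the pairs
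\[
\{2Lg_\alpha+i,\ 2Lg_\beta+i+k_t\},\qquad i\in I_t.
\]
They are disjoint, and their left endpoints form a translate of $I_t$. Their common lag differs from $2L|g_\beta-g_\alpha|$ by less than $L$. Different applications thus have different lags, and each is a whole row. This proves part~1. Both $N$ and $|M|$ are polynomially bounded, and the construction takes polynomial time.

For any sequence $s$, the ratio $E_M(s)/|M|$ is the mean cost of the applications. Giving every replica the word of its block proves part~2.

\emph{Mixing.} For $A,A'\subseteq\mathbb F_p^4$, let $n_t(A,A')$ count the pairs in $A\times A'$ with $B(x,y)=t$. If $\omega$ is a primitive $p$th root of unity, then
\[
n_t(A,A')=\frac1p\sum_{r\in\mathbb F_p}\omega^{-rt}\sum_{x\in A,\,y\in A'}\omega^{rB(x,y)}.
\]
For $r\ne0$, the matrix $(\omega^{rB(x,y)})_{x,y}$ has orthogonal rows and operator norm $p^2$, so the inner sum has modulus at most $p^6$. Thus $\bigl|n_t(A,A')-|A||A'|/p\bigr|\le p^6$, and
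\begin{equation}\label{eq:mixing}
\left|\frac{n_t(A,A')}{(p^4-1)p^3}-\frac{|A||A'|}{p^8}\right|\le\frac1p+\frac1{p^4}\le\frac2p.
\end{equation}

Given $s$, define a mixed assignment by letting each block take the word on a uniformly random replica. Fix $t$, and partition the replicas of $v_t$ and of $w_t$ according to their words. This gives at most $4^L$ products $A\times A'$, on each of which the cost of test $t$ is constant and at most $\rho$. By Eq.~\eqref{eq:mixing}, the mean cost of its applications is within $2\rho4^L/p\le\eta/2$ of its cost under the mixed assignment. Averaging over $t$ and including the error from the weights gives $E_M(s)/|M|\ge c-\eta$. This proves part~3.
\end{proof}

\section{Matrix level-one inequality}\label{app:level}

We use the following consequence of Lieb's concavity theorem \cite[Corollary~3.3]{Tropp}. For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$,
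\begin{equation}\label{eq:lieb}
\Ex\tr\exp(H+Z)\le\tr\exp(H+\log\Ex\exp Z).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Put
\[
G:=\sum_\ell Y_\ell,\qquad V:=\Ex G^2=\sum_\ell\Ex Y_\ell^2,\qquad W:=\tr V,\qquad\theta:=\frac1{2\kappa}.
\]
The quantity to be bounded is $W$, and orthogonality gives $W=\Ex\langle Y,G\rangle$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\Ex\exp(\theta Y_\ell)\preceq\Id+\theta^2\Ex Y_\ell^2$. Hence $\log\Ex\exp(\theta Y_\ell)\preceq\theta^2\Ex Y_\ell^2$. Apply Eq.~\eqref{eq:lieb} successively to the independent matrices $\theta Y_\ell$. Monotonicity of the trace exponential gives
\[
\Ex\tr\exp(\theta G-\theta^2V)\le D.
\]
By Jensen's inequality, the largest eigenvalue of $\theta G-\theta^2V$ has mean at most $\ln D$. As $Y$ is positive semidefinite with trace $D$, its inner product with this matrix is at most $D$ times that eigenvalue. Taking expectations,
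\begin{equation}\label{eq:variational}
\theta W\le\theta^2\langle\Ex Y,V\rangle+D\ln D.
\end{equation}

For a fixed vector $z$, the function $Gz$ is an orthogonal projection of the function $Yz$. Hence $V\preceq\Ex Y^2\preceq D\,\Ex Y$. Work in an orthonormal eigenbasis of $\Ex Y$, with eigenvalues $\sigma_i$. Then $0\le V_{ii}\le D\sigma_i$, and $\sigma_i\le2(\sigma_i-1)$ whenever $\sigma_i>\kappa$. Therefore
\[
\langle\Ex Y,V\rangle=\sum_i\sigma_iV_{ii}
\le\kappa W+D\sum_{\sigma_i>\kappa}\sigma_i^2
\le\kappa W+4D\|\Ex Y-\Id\|^2.
\]
Substituting into Eq.~\eqref{eq:variational} and dividing by $\theta$ yields
\[
W\le\frac W2+\frac{2D}\kappa\|\Ex Y-\Id\|^2+2\kappa D\ln D,
\]
which rearranges to the stated bound.
\end{proof}

\end{document}
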